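\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath, amssymb, amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\B}{\{0,1\}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\SP}{\mathsf{P}}
\newcommand{\SNP}{\mathsf{NP}}
\newcommand{\SPP}{\mathsf{PP}}
\newcommand{\bfa}{\mathbf{a}}
\newcommand{\bfr}{\mathbf{r}}
\newcommand{\bfu}{\mathbf{u}}
\newcommand{\bfv}{\mathbf{v}}
\newcommand{\bfw}{\mathbf{w}}
\newcommand{\bfx}{\mathbf{x}}
\newcommand{\bfy}{\mathbf{y}}
\newcommand{\bfz}{\mathbf{z}}
\newcommand{\bfzero}{\mathbf{0}}
\newcommand{\bfone}{\mathbf{1}}

\title{A Parity Argument for the Hardness of Explaining\\Neural Network Decisions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

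\maketitle

\begin{abstract}
  A set of input features is $\delta$-relevant for a classification if keeping these features and resampling all others reproduces the decision with probability at least $\delta$. Macdonald, W\"aldchen, Hauch, and Kutyniok proved that, unless $\SP=\SNP$, the minimum size of such a set for a Boolean circuit with $d$ inputs cannot be efficiently approximated within a factor $d^{1-\alpha}$. We give a simpler proof, valid for every real $\delta\in(0,1]$. It involves no probability estimates and rests on a single observation: a parity stays uniformly random as long as one of its bits is free. The same observation yields a direct proof that the decision problem is $\SNP^{\SPP}$-complete for rational $\delta\in(0,1)$, and shows that approximation is then $\SNP^{\SPP}$-hard as well.
\end{abstract}

\section{Introduction}

A common way to explain the prediction of a neural network is to point to a few input features that nearly determine it. Macdonald, W\"aldchen, Hauch, and Kutyniok \cite{mwhk} turned this into an optimisation problem. The main theorem proved in their paper says that no efficient algorithm does substantially better, in the worst case, than declaring every feature relevant. They also state that the decision problem is $\SNP^{\SPP}$-complete, which is proved in the companion paper \cite{wmhk}. Later work treats decision trees \cite{arenas, koz} and other notions of sufficiency for neural networks \cite{bassan}.

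The known inapproximability proof, of which Kozachinskiy \cite{koz} gives a concise account, makes a relevant set encode a satisfying assignment. It uses two gadgets. Each variable becomes a conjunction of new variables, so that a set can select an assignment up to an error controlled by a union bound. A further long conjunction, with its own probability estimate, forces large relevant sets when there is no satisfying assignment.

In this paper we show that the set need not encode anything. One substitution makes all small sets behave exactly like the empty set, and an approximation algorithm is then forced to count. This dispenses with the encoding, the two estimates, and the auxiliary promise problem of \cite{mwhk}. Section~\ref{sec:viewpoint} explains the idea, Section~\ref{sec:formulation} states the results, and Section~\ref{sec:inapprox} contains the whole proof of the main theorem, which relies only on the $\SNP$-hardness of \textsc{SAT}. In Section~\ref{sec:complete} we use the same substitution to replace the chain of three reductions in \cite{wmhk} by one.

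Our tools are not new. Replacing a bit by a parity is the familiar device of additive secret sharing. Parities of three bits already occur in the completeness proof of \cite[Lemma~3.10]{wmhk}, though not as the source of an approximation gap. Tuning an acceptance probability so that a single satisfying assignment moves it across a threshold is the idea behind Gill's proof of $\SNP\subseteq\SPP$ \cite{gill}, and related adjustments are made in \cite{arenas, wmhk}. Our contribution is to observe that these two devices alone give the theorem.

\paragraph{Notation}
We write $[d]=\{1,\dots,d\}$, $\bfx_S=(x_i)_{i\in S}$, and $\oplus$ for component-wise addition modulo two. Constant vectors are written $\bfzero$ and $\bfone$. The truth value of a statement $A$ is $\chi[A]\in\B$, and $\#\Psi$ is the number of inputs on which a Boolean function $\Psi$ equals one. In arithmetic expressions a vector in $\B^n$ is read as a binary number in $\{0,\dots,2^n-1\}$. Probabilities refer to the uniform distribution.

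\section{Rate-Distortion viewpoint}\label{sec:viewpoint}

Consider a classifier $\Phi\colon\B^d\to\B$ and an input $\bfx\in\B^d$. In this binary setting, the framework of \cite{mwhk} assigns to a set $S\subseteq[d]$ the rate $|S|$ and the distortion
\[
  D(S)=\tfrac12\,\Prob_{\bfy}\left(\Phi(\bfy)\neq\Phi(\bfx)\,\middle|\,\bfy_S=\bfx_S\right).
\]
The goal is to meet a distortion limit at the least possible rate. We will build classifiers for which $D(S)=D(\emptyset)$ whenever $|S|<m$, where $m>d^{1-\alpha}$. For them the limit is either met for free or not met at any rate below $m$. Even a very rough approximation of the optimal rate reveals which case occurs, and therefore compares $D(\emptyset)$ with the limit exactly.

\section{Complexity theoretic analysis}

From now on classifiers are given as Boolean circuits. The numbers $\delta$ and $\alpha$ are constants and do not belong to the input.

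\subsection{Discrete problem formulation}\label{sec:formulation}

Following \cite{mwhk}, a set $S$ is \emph{$\delta$-relevant} for $\Phi$ and $\bfx$ when $D(S)\leq\frac{1-\delta}{2}$, that is, when
\[
  \Prob_{\bfy}\left(\Phi(\bfy)=\Phi(\bfx)\,\middle|\,\bfy_S=\bfx_S\right)\geq\delta.
\]
Let $k^\ast=k^\ast(\Phi,\bfx)$ be the least $k\in[d]$ such that some $\delta$-relevant set has at most $k$ elements.

\begin{definition}
  \textsc{Relevant-Input} is the following decision problem.\\
  \textsc{Given:} A circuit $\Phi$ with $d$ inputs, $\bfx\in\B^d$, and $k\in[d]$.\\
  \textsc{Decide:} Is $k^\ast(\Phi,\bfx)\leq k$?
\end{definition}

\begin{definition}
  \textsc{Min-Relevant-Input} is the following optimisation problem.\\
  \textsc{Given:} A circuit $\Phi$ with $d$ inputs and $\bfx\in\B^d$.\\
  \textsc{Compute:} $k^\ast(\Phi,\bfx)$.
\end{definition}

An algorithm achieves the approximation factor $d^{1-\alpha}$ if its output always lies between $k^\ast$ and $d^{1-\alpha}k^\ast$. The main theorem reads as follows.

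\begin{theorem}\label{thm:inapprox}
  Let $\delta\in(0,1]$ and $\alpha\in(0,1)$. If a polynomial time algorithm achieves the approximation factor $d^{1-\alpha}$ for \textsc{Min-Relevant-Input}, then $\SP=\SNP$.
\end{theorem}

The proof in \cite{mwhk} covers $\delta\in(0,1)$. The value $\delta=0$ has to be excluded, because then every set is relevant.

For the second result we call $\delta$ \emph{efficient} if $\lceil\delta2^n\rceil$ can be computed in time polynomial in $n$. Every rational number is efficient.

\begin{theorem}\label{thm:complete}
  Let $\delta\in(0,1)$ be efficient and $\alpha\in(0,1)$. Then \textsc{Relevant-Input} is $\SNP^{\SPP}$-complete, and achieving the approximation factor $d^{1-\alpha}$ for \textsc{Min-Relevant-Input} is $\SNP^{\SPP}$-hard.
\end{theorem}

For $\delta\geq\frac12$ the first assertion is due to \cite{wmhk}. It is stated there without a computability assumption on $\delta$, but some such assumption is needed, see Remark~\ref{rem:delta}.

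\subsection{Inapproximability}\label{sec:inapprox}

We first record the property of parities on which everything depends.

\begin{lemma}\label{lem:parity}
  Let $\bfy^{(1)},\dots,\bfy^{(m)}$ be disjoint blocks of equal length in a uniformly random vector $\bfy\in\B^d$. Let $\bfx\in\B^d$ and $S\subseteq[d]$ with $|S|<m$. Conditioned on $\bfy_S=\bfx_S$, the vector $\bfy^{(1)}\oplus\dots\oplus\bfy^{(m)}$ is uniform and independent of the components outside the blocks.
\end{lemma}
\begin{proof}
  Some block is disjoint from $S$. Given all other components of $\bfy$, this block is still uniform, and the sum is a translate of it.
\end{proof}

The lemma turns an approximation algorithm into an exact counting test, and this test decides \textsc{SAT}.

\begin{proof}[Proof of Theorem~\ref{thm:inapprox}]
  Suppose that the algorithm exists. Fix positive integers $c>1/\alpha$ and $p\geq\log_2(1/\delta)$.

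  \paragraph{A counting test:}
  Let $\Psi$ be a circuit with $n\geq2$ inputs and $\Psi(\bfzero)=1$. Put $m=n^c$ and $d=nm$, and run the algorithm on
  \begin{equation}\label{eq:phi}
    \Phi\big(\bfy^{(1)},\dots,\bfy^{(m)}\big)=\Psi\big(\bfy^{(1)}\oplus\dots\oplus\bfy^{(m)}\big),\qquad \bfx=\bfzero.
  \end{equation}
  By Lemma~\ref{lem:parity}, a set with fewer than $m$ elements is $\delta$-relevant if and only if $\#\Psi\geq\delta2^n$. Hence $k^\ast=1$ if this inequality holds, and $k^\ast\geq m$ if it fails. Since $d^\alpha>n$, we have $d^{1-\alpha}<m$, so the output is below $m$ exactly in the first case. We can thus test in polynomial time whether $\#\Psi\geq\delta2^n$.

  \paragraph{Deciding \textsc{SAT}:}
  Let $\varphi$ be a formula in $\ell\geq1$ variables. We may assume $\varphi(\bfzero)=0$, as otherwise we know it to be satisfiable. Put $n=\ell+p$ and $t=\lceil\delta2^n\rceil$, so that $2^\ell\leq t\leq2^n$. For $s\in[2^n]$ the circuit $\chi[\bfz<s]$ on $\B^n$ passes the test if and only if $s\geq t$, so binary search finds $t$ with $n$ tests. Now apply the test to
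  \[
    \Psi(\bfz)=\chi[\bfz<t]\wedge\neg\varphi(\bfz\bmod2^\ell),
  \]
  which satisfies $\Psi(\bfzero)=1$. The numbers below $t$ cover all residues modulo $2^\ell$. Therefore $\#\Psi=t\geq\delta2^n$ if $\varphi$ is unsatisfiable, and $\#\Psi\leq t-1<\delta2^n$ otherwise. This decides \textsc{SAT} in polynomial time.
\end{proof}

\begin{remark}\label{rem:delta}
  The binary search serves only to cover arbitrary real $\delta$. For efficient $\delta$ one computes $t$ directly and calls the algorithm once. The search also shows that \textsc{Relevant-Input} is undecidable for non-computable $\delta$: a decision procedure, applied to \eqref{eq:phi} with $m=2$ and $k=1$, would yield $\lceil\delta2^n\rceil$ for all $n\geq2$.
\end{remark}

\begin{remark}
  As in \cite{mwhk}, Theorem~\ref{thm:inapprox} holds already for ReLU networks of constant depth and of size polynomial in $d$. Take $\varphi$ to be a 3-CNF without repeated clauses. A comparison $\chi[\bfz<s]$ with $s<2^n$ is a disjunction of at most $n$ conjunctions of literals, according to the highest bit in which $\bfz$ and $s$ differ. Negation is affine. If $h$ is the sum of $q$ bits and $\varrho(h)=\max\{0,h\}$, then the conjunction and the parity of these bits are
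  \[
    \varrho(h-q+1)\qquad\text{and}\qquad\varrho(h)+2\sum_{j=1}^{q-1}(-1)^j\varrho(h-j),
  \]
  so each costs one layer. The theorem also holds for formulas over $\wedge,\vee,\neg$, because the parity of $m$ bits has such a formula of size $O(m^2)$.
\end{remark}

\subsection{Completeness}\label{sec:complete}

To reach $\SNP^{\SPP}$ we leave a few variables outside the parities. We reduce from the following problem, which Littman, Goldsmith, and Mundhenk \cite{lgm} proved to be $\SNP^{\SPP}$-complete.

\begin{definition}
  \textsc{E-Maj-Sat} is the following decision problem.\\
  \textsc{Given:} A formula $\varphi(\bfa,\bfr)$ with $\bfa\in\B^k$, $k\geq1$, and $\bfr\in\B^\ell$.\\
  \textsc{Decide:} Is there an $\bfa$ such that more than half of all $\bfr$ satisfy $\varphi(\bfa,\bfr)$, in other words such that $M(\bfa)=\sum_{\bfr}\left(2\varphi(\bfa,\bfr)-1\right)$ is positive?
\end{definition}

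From \cite[Lemma~3.6]{wmhk} we take the idea of representing $\bfa$ by two copies $\bfu$ and $\bfv$ that are tested for equality, where the first can be fixed to zeros and the second to ones.

\begin{proof}[Proof of Theorem~\ref{thm:complete}]
  For membership, guess $S$ with $|S|\leq k$ and let $\Psi$ be $\chi[\Phi(\bfy)=\Phi(\bfx)]$ with $\bfy_S$ set to $\bfx_S$. This circuit has $e=d-|S|$ inputs, and we have to check that $\#\Psi\geq s$ for $s=\lceil\delta2^e\rceil$. This is a $\SPP$ query: the circuit $(b\wedge\Psi(\bfz))\vee(\neg b\wedge\chi[\bfz\geq s-1])$ accepts $\#\Psi+2^e-s+1$ of its $2^{e+1}$ inputs, which is a strict majority exactly if $\#\Psi\geq s$.

  For hardness, let $\varphi$ be an \textsc{E-Maj-Sat} instance. Fix an integer $p$ with $2^p\min\{\delta,1-\delta\}\geq3$, and put $K=2^{2k+\ell}$, $n=2k+\ell+p$, and $t=\lceil\delta2^n\rceil$. For $\bfu,\bfv\in\B^k$, $\bfr\in\B^\ell$, and $\bfw\in\B^n$ define
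  \[
    \sigma=\chi[\bfu=\bfv]\left(2\varphi(\bfu,\bfr)-1\right)\in\{-1,0,1\},
    \qquad
    \Psi(\bfu,\bfv,\bfr,\bfw)=\chi[\bfw<t-1+K\sigma].
  \]
  As $3K\leq\delta2^n\leq2^n-3K$, all three possible values of $t-1+K\sigma$ lie in $[2^n]$. For an integer $m>k$, obtain $\Phi$ from $\Psi$ by substituting $\bfy^{(1)}\oplus\dots\oplus\bfy^{(m)}$ for $(\bfr,\bfw)$. Let $\bfx$ be the input with $\bfv=\bfone$ and all other components zero. It gives $\bfw=\bfzero$, hence $\Phi(\bfx)=1$.

  Let $|S|<m$ and condition on agreement with $\bfx$ on $S$. Then $(\bfu,\bfv)$ is uniform on a subcube $C_S\subseteq\B^{2k}$, and by Lemma~\ref{lem:parity} the pair $(\bfr,\bfw)$ is uniform and independent of it. So $\Phi$ equals one with probability $2^{-n}(t-1+K\,\E[\sigma])$, where
  \[
    K\,\E[\sigma]=\frac{2^{2k}}{|C_S|}\sum_{\bfa\,:\,(\bfa,\bfa)\in C_S}M(\bfa)
  \]
  is an integer. Because $t-1<\delta2^n\leq t$, we conclude for all $S$ with $|S|<m$ that
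  \begin{equation}\label{eq:criterion}
    S\text{ is $\delta$-relevant}\quad\Longleftrightarrow\quad\sum_{\bfa\,:\,(\bfa,\bfa)\in C_S}M(\bfa)>0.
  \end{equation}

  \paragraph{Necessity:}
  Suppose that $M(\bfa)>0$. Let $S$ consist of the positions of $u_i$ for $a_i=0$ and of $v_i$ for $a_i=1$. Then $|S|=k$, and $(\bfa,\bfa)$ is the only point of $C_S$ with two equal halves. Thus $k^\ast\leq k$ by \eqref{eq:criterion}.

  \paragraph{Sufficiency:}
  If $M(\bfa)\leq0$ for all $\bfa$, then \eqref{eq:criterion} gives $k^\ast\geq m>k$.

  \medskip
  The choice $m=k+1$ is therefore a polynomial time reduction to \textsc{Relevant-Input}. For the second assertion take $m=(2kn)^c$ with a fixed integer $c>1/\alpha$. Then $\Phi$ has $d=2k+(\ell+n)m\leq2nm$ inputs and $d^\alpha>2kn$, so $kd^{1-\alpha}<m$. An approximate solution is thus below $m$ exactly for the \emph{Yes}-instances of \textsc{E-Maj-Sat}.
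\end{proof}

\section{Conclusion}

Feeding a circuit with parities makes all small sets of features equally informative. This gives the inapproximability theorem of \cite{mwhk} for all $\delta\in(0,1]$ and $\alpha\in(0,1)$, and for efficient $\delta<1$ it shows that approximation is as hard as the exact problem. The argument makes use of the sharp threshold in the definition of relevance. It does not address the promise variant of \cite{wmhk}, in which probabilities are separated by a constant gap and for which the encoding by conjunctions remains the appropriate tool.

\end{document}
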